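# Competing with the Marginally Best Classifier: The Price of Dependent Contexts

Claude

*Autonomous unpublished manuscript*

***Abstract*—A stream mining system that observes $D$ types of contexts can examine one type at a time and call the classifier with the highest marginal accuracy. Tekin, Canzian and van der Schaar proposed this rule as a benchmark that avoids the curse of dimensionality. We ask how the regret against it changes with the statistical dependence between the context types. We consider one learner with i.i.d. arrivals, bandit feedback, fixed $D\ge2$ and a fixed number of classifiers. The accuracies are $\alpha$-Hölder in the whole context vector, the context distribution is within a factor $1\pm\epsilon$ of the product of its marginals, and $\alpha\le 1$ and $\epsilon$ are known. Up to a factor $\log^2T$, the minimax regret is**

$$T^{\frac{1+\alpha}{1+2\alpha}}+\epsilon^{\frac{D+4\alpha}{D+2\alpha}}\,T^{\frac{D+\alpha}{D+2\alpha}}+\epsilon^{\frac{D+2\alpha}{D+\alpha}}\,T^{\frac{D}{D+\alpha}}.$$

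**Independent contexts therefore give the one-dimensional rate, while any fixed $\epsilon>0$ restores the full curse of dimensionality. Strong dependence is harmless if the logarithm of the density ratio is Lipschitz. If only the marginal accuracies are smooth, the worst-case regret is linear. Our algorithm is not computationally efficient.**

***Index Terms*—Stream mining, contextual bandits, marginal accuracy, decision lists, minimax regret.**

## I. Introduction

Data streams often carry meta-data, called contexts, that indicate which classifier is likely to label an instance correctly. Learning the best classifier for every $D$-dimensional context vector is slow. To avoid this, Tekin, Canzian and van der Schaar [1] introduced the *marginally best classification action*. It evaluates each classifier given each single context type, and calls the one with the largest of these marginal accuracies.

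This benchmark makes its choice using marginal accuracies, but its reward is the accuracy given the whole context vector. Arbitrarily small changes in the marginals can rearrange its choices and change its reward considerably. The way in which the context types vary together then matters. In this paper we ask: *how close to independent must the context types be for a learner to compete with this benchmark at a dimension-free rate?*

For jointly $\alpha$-Hölder accuracies and a known dependence level $\epsilon$, we show that the minimax regret of a single learner is, up to logarithmic factors,

$$\Psi(T,\epsilon):=T^{\frac{1+\alpha}{1+2\alpha}}+\epsilon^{\frac{D+4\alpha}{D+2\alpha}}T^{\frac{D+\alpha}{D+2\alpha}}+\epsilon^{\frac{D+2\alpha}{D+\alpha}}T^{\frac{D}{D+\alpha}}. \tag{1}$$

For example, two context types and Lipschitz accuracies give $T^{2/3}+\epsilon^{3/2}T^{3/4}$. Treating dependence as a modeling error would add $\epsilon T$, and would preserve the rate $T^{2/3}$ only for $\epsilon\lesssim T^{-1/3}$. The true threshold is $T^{-1/18}$.

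The mechanism is as follows. Under independence, the benchmark does little better than one of a small family of decision lists. Dependence gives it, in addition, a hint of strength $\epsilon$ about which of two classifiers is locally better. The learner cannot observe this hint. It can, however, produce a weak hint of its own from far fewer local samples than are needed to identify the better classifier.

Section II reviews earlier work and Section III sets up the model. Section IV presents the algorithm and its regret, Section V gives the lower bounds, and Section VI concludes. All proofs are in the Appendix.

## II. Related Work

The benchmark, the regret and the marginal similarity property are from [1]. Theorem 1 of that paper states a sublinear regret bound under marginal similarity alone, and its lemmas classify actions by their marginal accuracies. Our Proposition 1 shows that, for the regret as defined there, no such bound holds with a constant that is uniform over instances. This is why we assume joint smoothness.

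Under joint smoothness, the best earlier bound that we know to apply is the rate $T^{(D+\alpha)/(D+2\alpha)}$ against the pointwise best action [2]–[4]. Faster rates are known when the rewards depend on few context types [5] or on a single index [6]. We impose no such structure. Table I summarizes the differences.

| | [2]–[4] | [5], [6] | This paper |
|---|---|---|---|
| Benchmark | pointwise best | pointwise best | marginally best |
| Rewards | smooth | smooth, low-dimensional | smooth |
| Exponent of $T$ | depends on $D$ | free of $D$ | set by the dependence, as in (1) |

TABLE I. Comparison with work on nonparametric contextual bandits.

On the side of distributions, the closest work is by Holzman, Moran and Shlimovich [7], who extend results for product measures such as [8]. They show that a class of events is uniformly estimable under weakly dependent coordinates exactly when its VC dimension along axis-parallel lines is finite. That dimension is infinite for marginally best rules, so their theorem does not yield our bounds.

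We borrow several tools. Decision lists are due to Rivest [9], and rankings appear as benchmarks in [10]. Random product grids are used in [7] and [11]. Our outer algorithm is Exp4 [12], and exploration bonuses are combined with exponential weights in [13]. The lower bound uses random bumps as in [14], and perturbs the context density together with the regression function as in [15]. To our knowledge, the reduction to pairs of lists, the local duels and the rate (1) are new.

## III. Problem Formulation

We use the model of [1] with one learner and $K\ge2$ classifiers. Throughout, $D\ge2$, $T\ge2$ and $\alpha\in(0,1]$.

### A. Contexts and accuracies

Data, labels and contexts are i.i.d. over time. In slot $t$ the learner sees a context $x_t\in[0,1]^D$ drawn from an unknown distribution $H$. It calls one classifier and observes only that classifier's reward $r_t\in[0,1]$.

Let $\mu_k(x)$ be the expected reward of classifier $k$ at $x$. Without costs, this is its accuracy. A cost $c_k\in[0,1]$ is included by using the reward $(\mathrm I(\text{correct})-c_k+1)/2$, which preserves the benchmark and halves the regret. For $X\sim H$, the marginal accuracy is $\mu_k^d(u):=\mathrm E[\mu_k(X)\mid X^d=u]$.

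*Definition 1:* **Similarity.** *Marginal similarity* holds if $|\mu_k^d(u)-\mu_k^d(u')|\le|u-u'|^\alpha$ for all $k,d,u,u'$. *Joint similarity* holds if $|\mu_k(x)-\mu_k(x')|\le\|x-x'\|_\infty^\alpha$ for all $k,x,x'$.

### B. Dependence between context types

Let $H_1,\dots,H_D$ be the marginals of $H$, and let $H_\otimes$ be their product. When it exists, write $h:=dH/dH_\otimes$.

*Definition 2:* **Near independence.** For $\epsilon\in[0,1]$, the contexts are *$\epsilon$-independent* if $h$ exists and $|h-1|\le\epsilon$.

### C. The benchmark and the regret

The marginally best action $k^*(x)$ is the classifier in the pair $(d,k)$ that maximizes $\mu_k^d(x^d)$. Ties go to the smallest $d$, and then to the smallest $k$. The expected regret is

$$R(T):=TV^*-\mathrm E\sum_{t=1}^Tr_t,\qquad V^*:=\mathrm E\,\mu_{k^*(X)}(X).$$

Let $\mathcal R(T,\epsilon)$ be the minimax value of $R(T)$ over instances with both similarity properties and $\epsilon$-independent contexts. The learner knows $T$, $\alpha$ and $\epsilon$.

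## IV. Competing Through Lists and Duels

### A. The LAD algorithm

We call the algorithm *Lists And Duels* (LAD). Divide $[0,1]$ into $m$ equal intervals, and call the resulting $m^D$ cubes *fine cubes*. LAD takes parameters $\Gamma\ge1$ and $0<\gamma\le1/4$, and is designed for the condition

$$\Gamma^{-1}\le h\le\Gamma,\qquad h(x)\le(1+\gamma)h(x')\ \text{ for }x,x'\text{ in the same fine cube}. \tag{2}$$

Let $m$ be the smallest power of two that is at least $T^{1/(1+2\alpha)}$. Define

$$\ell_\gamma:=\min\big\{(T/\gamma^2)^{\frac1{D+2\alpha}},\ (T/\gamma)^{\frac1{D+\alpha}}\big\}.$$

Then $\gamma T\ell_\gamma^{-\alpha}$ is the larger of the last two terms of $\Psi(T,\gamma)$. Let $\ell$ be the largest power of two not exceeding $\min\{\ell_\gamma,m\}$.

A *list* ranks the $Dm$ pairs $(d,I)$ of a context type and an interval, and assigns a classifier to each pair. At $x$, it calls the classifier of the highest-ranked pair with $x^d\in I$. There are at most $(DmK)^{Dm}$ lists.

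A *duel* is an ordered pair $e=(j,k)$ of classifiers, possibly equal. Write $\Delta_e:=\mu_j-\mu_k$ and $\bar\mu_e:=(\mu_j+\mu_k)/2$. A pair of lists $(\lambda,\lambda')$ recommends the duel $(\lambda(x),\lambda'(x))$ at $x$.

**Initialization.** LAD acts arbitrarily for $n_0:=\lceil35\sqrt{mT}\log(2DmT)\rceil$ slots and computes the empirical marginals $\hat H_d$. Let $G$ be the union of the fine cubes $C=I_1\times\dots\times I_D$ with $\hat H_d(I_d)\ge\tau:=(mT)^{-1/2}$ for every $d$. For these cubes set $\hat H(C):=\prod_d\hat H_d(I_d)$.

A *block* $B$ is a nonempty intersection of $G$ with one of the $\ell^D$ grid cubes of side $1/\ell$. Each block is a union of fine cubes. Set $\hat H(B):=\sum_{C\subset B}\hat H(C)$ and

$$\Xi:=2^D\Gamma,\qquad \omega:=2\ell^{-\alpha},\qquad n_B:=\Xi T\hat H(B),$$

$$W_B:=16\sqrt{n_B\log T}+14\log T+\omega n_B/\gamma .$$

**Main phase.** We number the remaining slots from $1$. LAD runs Exp4, as specified in Lemma 2, with pairs of lists as experts and duels as actions. Let $q_t(e\mid x)$ be the total weight of the experts that recommend $e$ at $x$. It is constant on fine cubes.

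For each block and duel, LAD keeps a score $S_t(B,e)$ and an exposure $A_t(B,e)$, both initially zero. For $x\in B$ they determine a tilt and a bonus:

$$\theta_t(x,e):=\frac14\operatorname{clip}\Big(\frac{S_t(B,e)}{W_B}\Big),\qquad b_t(x,e):=\min\Big\{\gamma,\ \frac{\gamma^2\Xi W_B}{A_t(B,e)}\Big\}.$$

Here clip truncates to $[-1,1]$, and $b_t=\gamma$ when $A_t=0$. Outside $G$ we set $\theta_t=b_t=0$.

> 1. Observe $x_t$ and draw $e_t=(j,k)$ from $q_t(\cdot\mid x_t)$. Let $\theta=\theta_t(x_t,e_t)$.
> 2. With probability $\frac12+\theta$, call $j$ and set $Z_t=r_t/(\frac12+\theta)$. Otherwise call $k$ and set $Z_t=-r_t/(\frac12-\theta)$.
> 3. Give Exp4 the reward $(r_t+b_t(x_t,e_t))/2$.
> 4. If $x_t$ lies in a block $B$, add $Z_t$ to $S(B,e_t)$.
> 5. For every $B$ and $e$, add $a_t(B,e):=\sum_{C\subset B}\hat H(C)q_t(e\mid C)$ to $A(B,e)$.

Fig. 1. One slot of the main phase of LAD.

The exposure estimates the expected number of duels, not the realized number. This matters when $\ell^D>T$, because most blocks then receive no context and the tilt helps only on average.

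### B. Analysis of the regret of LAD

We first replace the benchmark by a finite family. Lemmas 1 and 3–5 assume joint similarity and (2).

*Lemma 1:* **Two lists suffice.** For any integer $m\ge1$ and any $\gamma\ge0$, some pair of lists has a recommendation $e^*(x)$ satisfying

$$V^*\le\mathrm E\Big[\bar\mu_{e^*(X)}(X)+\frac\gamma2\,|\Delta_{e^*(X)}(X)|\Big]+m^{-\alpha}.$$

The next lemma is the usual Exp4 guarantee, in the form we need.

*Lemma 2:* **Regret of selecting among experts.** Let $\mathcal E$ be a finite set of maps from contexts to a finite action set $\mathcal A$. Suppose the reward $\tilde r_t\in[0,1]$ has conditional mean $\nu_t(x_t,e_t)$, where $\nu_t$ is determined by the past. Start with uniform weights. After each slot, multiply the weight of each expert that recommended $e_t$ by $\exp(-\zeta(1-\tilde r_t)/q_t(e_t\mid x_t))$ and normalize, where $\zeta=\sqrt{2\log|\mathcal E|/(T|\mathcal A|)}$. Then, over at most $T$ slots, every $i\in\mathcal E$ satisfies

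$$\mathrm E\sum_t\tilde r_t\ge\mathrm E\sum_t\nu_t(x_t,i(x_t))-\sqrt{2T|\mathcal A|\log|\mathcal E|}.$$

*Lemma 3:* **Accuracy of the initialization.** If $n_0<T$, then with probability at least $1-1/T$ we have $H(G^c)\le2D\sqrt{m/T}$ and $\hat H(C)/\Xi\le H(C)\le\Xi\hat H(C)$ for all fine cubes $C\subset G$.

In the next two lemmas we condition on an initialization with these properties. The first shows that the tilt and the bonus together match the benchmark's hint.

*Lemma 4:* **Gain of a duel.** For every $t$, every $e$ and every $x\in G$,

$$\mathrm E\big[\theta_t(x,e)\Delta_e(x)+b_t(x,e)\big]\ge\frac\gamma2|\Delta_e(x)|-3\gamma\ell^{-\alpha}-\frac1T.$$

The bonus is not a real reward, so we must also bound how much of it LAD collects.

*Lemma 5:* **Total bonus.**

$$\mathrm E\sum_tb_t(x_t,e_t)\le2K^2\Xi\Big(\gamma+\gamma^2\Xi\log T\sum_BW_B\Big).$$

Combining the lemmas gives the upper bound.

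*Theorem 1:* Under joint similarity and (2) with $0<\gamma\le1/4$, LAD has regret $O(\Psi(T,\gamma)\log^2T)$. The constant depends only on $D$, $K$, $\alpha$ and $\Gamma$.

For independent contexts no duels are needed, and the constant grows only polynomially with $D$.

*Corollary 1:* Under joint similarity, if $H=H_\otimes$ and $T\ge KD$, then Exp4 over single lists achieves regret $O\big((KD)^{\frac\alpha{1+2\alpha}}T^{\frac{1+\alpha}{1+2\alpha}}\sqrt{\log T}\big)$ with an absolute constant.

In (2), only the variation of $h$ inside fine cubes has to be small. Define

$$\beta^*:=\alpha\max\Big\{\frac{D-1}{D+4\alpha},\ \frac{D-1-\alpha}{D+2\alpha}\Big\}<\alpha .$$

Comparing the terms of (1) shows that

$$\Psi(T,\epsilon)=O\big(T^{\frac{1+\alpha}{1+2\alpha}}\big)\iff\epsilon=O\big(T^{-\frac{\beta^*}{1+2\alpha}}\big). \tag{3}$$

*Corollary 2:* Suppose joint similarity holds and $|\log h(x)-\log h(x')|\le L_h\|x-x'\|_\infty^{\beta^*}$ for a known $L_h>0$. Then regret $O\big(T^{\frac{1+\alpha}{1+2\alpha}}\log^2T\big)$ is achievable, with a constant depending on $D$, $K$, $\alpha$ and $L_h$.

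## V. Lower Bounds

All instances in this section have labels $y\in\{\pm1\}$, uninformative data and no costs. Two classifiers constantly predict $+1$ and $-1$, and any others are copies of them. The label reveals every reward, so the bounds hold even with full feedback.

Write $g(x):=\mathrm E[y\mid x]$ and $g^d(u):=\mathrm E[y\mid X^d=u]$. The two accuracies are $(1\pm g)/2$, and the benchmark predicts the sign of the $g^d(x^d)$ of largest modulus. For an integer $N\ge1$, let

$$\rho_N(x):=\sin2\pi Nx^1+\sin2\pi Nx^2,\qquad\kappa_N(x):=\sin(2\pi Nx^1)\cos(4\pi Nx^2),$$

and let $\eta:=1/(4\pi N)$. We steer the benchmark by arranging

$$g^1(u)=g^2(u)=\eta\sin2\pi Nu,\qquad g^d=0\quad(d\ge3). \tag{4}$$

These marginals satisfy marginal similarity. Under (4), the benchmark predicts $\operatorname{sgn}\rho_N$ almost everywhere. The next lemma shows that this prediction correlates with $\kappa_N$, which the learner cannot detect when $N$ is random and large.

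*Lemma 6:* **Hidden oscillations.**

(a) $\int\operatorname{sgn}\rho_N\,dx=0$ and $\int\kappa_N\operatorname{sgn}\rho_N\,dx=\kappa_0:=4/(3\pi^2)$.

(b) Fix $T$, an integer $\ell\ge1$ and a bounded function $\phi$. Let $\mathcal N_n:=\{\ell i:n<i\le2n\}$. As $n\to\infty$, the average over $N\in\mathcal N_n$ of $\prod_{t\le T}(1+\phi(x_t,y_t)\kappa_N(x_t))$ tends to $1$, for all labels and Lebesgue-almost all contexts.

Since the benchmark is not optimal, a learner could overtake it using partial information. The next lemma limits this gain.

*Lemma 7:* **Limit of weak learning.** Let the contexts be uniform, and partition $[0,1]^D$ into $J$ sets $B$ of equal volume. Let $g=\delta\sigma_B\psi$ on $B$, where $|\psi|\le1$, $0<\delta\le1/2$, and the $\sigma_B$ are independent uniform signs. In each slot $t\le T$, every algorithm has expected accuracy at most $\frac12+\delta^2\min\{\sqrt{T/J},\,T/J\}$.

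*Proposition 1:* For every $T$ and every algorithm, there is an instance with uniform contexts and marginal similarity on which $R(T)\ge T/30$.

The instance in Proposition 1 depends on $T$ and is not required to satisfy joint similarity. With joint similarity, we obtain the minimax rate.

*Theorem 2:* There are $c_1,c_2>0$, depending only on $D$, $K$ and $\alpha$, such that for all $T\ge2$ and $\epsilon\in[0,1]$,

$$c_1\Psi(T,\epsilon)\le\mathcal R(T,\epsilon)\le c_2\Psi(T,\epsilon)\log^2T.$$

Thus (3) gives, up to logarithmic factors, the amount of dependence that the one-dimensional rate tolerates. For fixed $\epsilon>0$, competing with the marginally best action has the same exponent as competing with the best action.

The third term of (1) exceeds the second when $\epsilon<T^{-\alpha/D}$. It dominates on a polynomial range of $\epsilon$ exactly when $D>2+4\alpha$. The rate therefore has two phases in low dimension and three in high dimension.

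## VI. Conclusion

For jointly smooth accuracies, we determined how the regret against the marginally best classifier depends on the dependence between context types. The dimension-free exponent survives smooth dependence, but not a fixed amount of rapidly oscillating dependence.

Our upper bounds concern one learner and do not address the training of cooperating learners in [1]. LAD needs its parameters in advance and keeps a number of weights that is exponential in $m$. We do not know whether it can adapt to an unknown $\epsilon$, and we do not claim that the exponent $\beta^*$ in Corollary 2 is necessary.

## Appendix

### A. Proof of Lemma 1

For every pair $(d,I)$, draw $U_{d,I}$ independently from $H_d(\cdot\mid I)$. If $H_d(I)=0$, take any point of $I$. For a fine cube $C=I_1\times\dots\times I_D$, put $U_C:=(U_{1,I_1},\dots,U_{D,I_D})$. If $H(C)>0$, then $U_C\sim H_\otimes(\cdot\mid C)$.

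The rule that calls $k^*(U_C)$ on each $C$ is a list. Indeed, rank $(d,I)$ by $\max_k\mu_k^d(U_{d,I})$, breaking ties in favor of smaller $d$, and assign to it the smallest maximizing $k$. Call this random list $\lambda$. Construct $\lambda'$ from an independent copy $U'$.

Fix $C$ with $H(C)>0$, and let $\tilde h$ be the density of $H(\cdot\mid C)$ with respect to $H_\otimes(\cdot\mid C)$. Then $\mathrm E\tilde h(U_C)=1$, so $\inf_C\tilde h\le1$. By (2), $\tilde h$ varies by at most $\gamma$ on $C$.

Fix $x\in C$ and let $F(u):=\mu_{k^*(u)}(x)$. Joint similarity gives

$$\mathrm E[\mu_{k^*(X)}(X)\mid X\in C]\le m^{-\alpha}+\mathrm E[\tilde h(U_C)F(U_C)].$$

Moreover,

$$\begin{aligned}\mathrm E[\tilde h(U_C)F(U_C)]&=\mathrm EF(U_C)+\tfrac12\mathrm E\big[(\tilde h(U_C)-\tilde h(U'_C))(F(U_C)-F(U'_C))\big]\\&\le\mathrm E\Big[\frac{\mu_{\lambda(x)}(x)+\mu_{\lambda'(x)}(x)}2+\frac\gamma2\big|\mu_{\lambda(x)}(x)-\mu_{\lambda'(x)}(x)\big|\Big].\end{aligned}$$

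Integrating over $x\sim H$ proves the claim on average over $(\lambda,\lambda')$. It therefore holds for some pair. ∎

### B. Proof of Lemma 2

Let $p_t$ be the normalized weights, and set $\hat L_t(i):=(1-\tilde r_t)\mathrm I(i(x_t)=e_t)/q_t(e_t\mid x_t)$. Applying $e^{-z}\le1-z+z^2/2$, valid for $z\ge0$, to the total unnormalized weight gives

$$\sum_t\sum_{i'}p_t(i')\hat L_t(i')-\sum_t\hat L_t(i)\le\frac{\log|\mathcal E|}\zeta+\frac\zeta2\sum_t\sum_{i'}p_t(i')\hat L_t(i')^2 .$$

The inner sum on the left equals $1-\tilde r_t$. Given the past and $x_t$, the mean of $\hat L_t(i)$ is $1-\nu_t(x_t,i(x_t))$. The inner sum on the right is at most $1/q_t(e_t\mid x_t)$, whose conditional mean is at most $|\mathcal A|$. Take expectations and substitute $\zeta$. ∎

### C. Proof of Lemma 3

Fix $(d,I)$, and write $p=H_d(I)$ and $\hat p=\hat H_d(I)$. Bernstein's inequality gives

$$\Pr\big(|\hat p-p|>\tfrac14\max\{p,\tau\}\big)\le2e^{-n_0\tau/35}\le\frac1{DmT}.$$

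With probability at least $1-1/T$, none of these $Dm$ events occurs. In that case $\hat p\ge\tau$ implies $\hat p/2\le p\le2\hat p$, and $\hat p<\tau$ implies $p\le2\tau$. The first implication and (2) give the bounds on $H(C)$. The second gives $H(G^c)\le2Dm\tau=2D\sqrt{m/T}$. ∎

### D. Proof of Lemma 4

Let $B$ be the block of $x$, and write $\Delta=\Delta_e(x)$, $W=W_B$, $\theta_t=\theta_t(x,e)$ and $b_t=b_t(x,e)$. Since clip is odd, we may assume $\Delta\ge0$. Otherwise, change the signs of $\Delta_e$ and of the score. Note that $\Delta\le1$ and that $\Delta_e\ge\Delta-\omega$ on $B$.

We have $|Z_s|\le4$, and the conditional mean of $Z_s$ given the past, $x_s$ and $e_s$ is $\Delta_{e_s}(x_s)$. Hence $S_t(B,e)=P+M$, where

$$P:=\sum_{s<t}\int_Bq_s(e\mid x')\Delta_e(x')\,dH(x')$$

and $M$ is the value of a mean-zero martingale. Its increments have modulus at most $5$, and its total conditional variance is at most $v:=16n_B$, because $TH(B)\le n_B$.

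For such a martingale, Freedman's inequality [16] states that $\Pr(M\ge a)\le\exp(-a^2/(2v+10a/3))$. Since $W/2\ge8\sqrt{n_B\log T}+7\log T$, it gives $\Pr(M\ge W/2)\le T^{-2}$. Also $M/W\le5T/W\le T$. Therefore $\mathrm E(M/W-\frac12)_+\le1/T$.

For all real $p$ and $z$,

$$\operatorname{clip}(p+z)\ge\min\{p+z,1\}\ge\min\{p,\tfrac12\}+z-(z-\tfrac12)_+ .$$

Taking $p=P/W$ and $z=M/W$, and using $\mathrm EM=0$, we obtain

$$\mathrm E[\theta_t\Delta]\ge\frac\Delta4\,\mathrm E\min\{P/W,\tfrac12\}-\frac1T. \tag{5}$$

This step requires no independence between the score and the choices of Exp4.

*Case $\Delta\le2\omega$.* Here $P\ge-\omega n_B\ge-\gamma W$, so (5) gives $\mathrm E[\theta_t\Delta]\ge-\gamma\omega/2-1/T$. Since $\gamma\Delta/2\le\gamma\omega$, $b_t\ge0$ and $3\omega/2=3\ell^{-\alpha}$, the claim follows.

*Case $\Delta>2\omega$.* Here $\Delta_e\ge\Delta/2$ on $B$, so Lemma 3 gives $P\ge\Delta A_t(B,e)/(2\Xi)$. Put $Y:=A_t(B,e)/(\Xi W)$. By (5),

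$$\mathrm E[\theta_t\Delta+b_t]\ge\mathrm E\Big[\min\Big\{\frac{\Delta^2Y}8,\frac\Delta8\Big\}+\min\Big\{\gamma,\frac{\gamma^2}Y\Big\}\Big]-\frac1T .$$

The bracket is always at least $\gamma\Delta/2$. Indeed, $\gamma\ge\gamma\Delta/2$, and $\Delta/8\ge\gamma\Delta/2$ because $\gamma\le1/4$. In the remaining case, $\Delta^2Y/8+\gamma^2/Y\ge\gamma\Delta/\sqrt2$. ∎

### E. Proof of Lemma 5

By Lemma 3, the conditional probability that $x_t\in B$ and $e_t=e$ is at most $\Xi a_t(B,e)$. Fix $(B,e)$ and drop it from the notation. Then $0\le a_t\le\hat H(B)$ and $A_{t+1}=A_t+a_t\le T\hat H(B)$.

The slots with $A_t<\hat H(B)$ have $\sum a_t\le2\hat H(B)$. They contribute at most $2\gamma\hat H(B)$ to $\sum_ta_tb_t$.

In the other slots $a_t/A_t\le1$, so $a_t/A_t\le2\log(A_{t+1}/A_t)$. This telescopes, and these slots contribute at most $2\gamma^2\Xi W_B\log T$. Sum over the blocks and the $K^2$ duels, using $\sum_B\hat H(B)\le1$. ∎

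### F. Proofs of Theorem 1 and its corollaries

If $n_0\ge T$, then $R(T)\le n_0$, which is within the claimed bound. Otherwise, the initialization and its possible failure cost at most $n_0+1$. Condition on its success.

Given the past, $x_t=x$ and $e_t=e$, the mean of $r_t+b_t$ is

$$\bar\mu_e(x)+\theta_t(x,e)\Delta_e(x)+b_t(x,e).$$

Take $e^*$ from Lemma 1. Since $x_t$ is independent of the past, Lemmas 1 and 4 show that this expression, evaluated at $(x_t,e^*(x_t))$, has expectation at least

$$V^*-m^{-\alpha}-3\gamma\ell^{-\alpha}-1/T-H(G^c).$$

Apply Lemma 2 with $|\mathcal A|=K^2$ and $\log|\mathcal E|\le2Dm\log(DmK)$. This gives

$$\begin{aligned}R(T)\le{}&n_0+2+Tm^{-\alpha}+3\gamma T\ell^{-\alpha}+2D\sqrt{mT}\\&+4K\sqrt{TDm\log(DmK)}+\mathrm E\sum_tb_t(x_t,e_t).\end{aligned}$$

There are at most $\ell^D$ blocks, and $\sum_Bn_B\le\Xi T$. By the Cauchy–Schwarz inequality,

$$\sum_BW_B\le16\sqrt{\Xi T\ell^D\log T}+14\ell^D\log T+2\Xi T\ell^{-\alpha}/\gamma .$$

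Lemma 5 now yields

$$R(T)=O\Big(\big(\sqrt{mT}+Tm^{-\alpha}+\gamma T\ell^{-\alpha}+\gamma^2\sqrt{T\ell^D}+\gamma^2\ell^D\big)\log^2T\Big).$$

The first two terms are $O(T^{(1+\alpha)/(1+2\alpha)})$. Since $\ell\le\ell_\gamma$, each of the last two is at most $\gamma T\ell^{-\alpha}$. Finally, $\gamma T\ell^{-\alpha}\le2\gamma T\ell_\gamma^{-\alpha}+2Tm^{-\alpha}=O(\Psi(T,\gamma))$. This proves Theorem 1.

For Corollary 1, Lemma 1 with $\gamma=0$ gives a single list with expected reward at least $V^*-m^{-\alpha}$. By Lemma 2, Exp4 over lists has regret at most $Tm^{-\alpha}+\sqrt{2TKDm\log(DmK)}$. Take $m=\lceil(T/(KD))^{1/(1+2\alpha)}\rceil$.

For Corollary 2, $h$ has mean one under $H_\otimes$. So (2) holds with $\Gamma=e^{L_h}$ and $\gamma=\exp(L_hm^{-\beta^*})-1=O(T^{-\beta^*/(1+2\alpha)})$. Once $T$ exceeds a constant, $\gamma\le1/4$, and we apply Theorem 1 and (3). Smaller $T$ are absorbed in the constant. ∎

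### G. Proof of Lemma 6

(a) By periodicity we may take $N=1$. The first integral vanishes by the symmetry $x^d\mapsto1-x^d$. For $|v|\le1$,

$$\int_0^1\sin(2\pi u)\operatorname{sgn}(\sin2\pi u+v)\,du=\frac2\pi\sqrt{1-v^2}.$$

The second integral is therefore $\frac2\pi\int_0^1|\cos2\pi u|\cos4\pi u\,du=\frac2\pi\cdot\frac2{3\pi}$.

(b) Expand the product. Every term other than $1$ is a linear combination, with coefficients independent of $N$, of exponentials $\exp(2\pi\sqrt{-1}\,N\xi)$. Here $\xi=\sum_{t\in\mathcal T}(\pm x_t^1\pm2x_t^2)$ for a nonempty set $\mathcal T$ of slots. For almost all contexts, none of the numbers $\ell\xi$ is an integer. The average of each exponential over $\mathcal N_n$ is then a bounded geometric sum divided by $n$. ∎

### H. Proof of Lemma 7

Let $\hat y_t$ be the prediction, so that the accuracy is $\frac12+\frac12\mathrm E[\hat y_ty_t]$. Condition on $x_1,\dots,x_t$. Suppose that $x_t\in B$ and that $n$ earlier contexts lie in $B$. The conditional mean of $\hat y_ty_t$ is at most

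$$\delta\,\mathrm E\big|\mathrm E[\sigma_B\mid\text{past labels}]\big|=\delta\,\mathrm{TV}(P_+,P_-),$$

where $P_\pm$ are the laws of those $n$ labels when $\sigma_B=\pm1$.

Each label contributes at most $\delta\log\frac{1+\delta}{1-\delta}\le4\delta^2$ to the Kullback–Leibler divergence. By Pinsker's inequality, $\mathrm{TV}(P_+,P_-)\le2\delta\sqrt n$. Finally, $\mathrm En\le T/J$. Jensen's inequality and the bound $\sqrt n\le n$ for integers give $\mathrm E\sqrt n\le\min\{\sqrt{T/J},T/J\}$. ∎

### I. Proof of Proposition 1

Take uniform contexts and $g=\frac12\kappa_N+\eta\rho_N$. Then $|g|<1$ and (4) holds. By Lemma 6(a), the benchmark has accuracy at least $\frac12+\frac{\kappa_0}4=\frac12+\frac1{3\pi^2}$.

Draw $N$ uniformly from $\mathcal N_n$ with $\ell=1$. Relative to uniform contexts and fair labels, the likelihood of the stream is the average over $N$ of $\prod_t(1+y_tg(x_t))$. As $n\to\infty$ we have $\eta\to0$, so this likelihood tends to $1$ almost everywhere by Lemma 6(b). By bounded convergence, the law of the stream converges in total variation to one with fair labels.

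The learner's expected total reward therefore tends to $T/2$. Since $3\pi^2<30$, some $N$ gives $R(T)\ge T/30$. ∎

### J. Proof of Theorem 2

**Upper bound.** For $\epsilon=0$, use Corollary 1; the case $T<KD$ is trivial. For $0<\epsilon\le1/9$, condition (2) holds with $\Gamma=9/8$ and $\gamma=9\epsilon/4$, so Theorem 1 applies.

For $\epsilon>1/9$, apply Lemma 2 to all $K^{\ell^D}$ rules that are constant on the grid cubes of side $1/\ell$. The regret, even against the pointwise best classifier, is at most $2T\ell^{-\alpha}+\sqrt{2TK\ell^D\log K}$. Taking $\ell=\lceil T^{1/(D+2\alpha)}\rceil$ gives $O(\Psi(T,\epsilon))$.

**Lower bound: the bumps.** Let $w(u):=\frac12(\cos2\pi u-\cos4\pi u)$. This function has period one and vanishes at the integers. It satisfies $|w|\le1$, $|w'|\le10$, $\int_0^1w=0$ and $\int_0^1w^2=\frac14$. For an integer $\ell\ge1$, put $\delta:=\ell^{-\alpha}/(10D)\le1/20$.

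**The first term of (1).** Take uniform contexts and $\ell=\lceil T^{1/(1+2\alpha)}\rceil$. On the $i$th slab $\{(i-1)/\ell\le x^1<i/\ell\}$, let $g(x)=\delta\sigma_iw(\ell x^1)$ with independent uniform signs $\sigma_i$. Both similarity properties hold, $g^1=g$, and $g^d=0$ for $d\ge2$.

The benchmark has accuracy $\frac12+\frac\delta2\int_0^1|w|\ge\frac12+\frac\delta8$. By Lemma 7, the average regret is at least

$$T\delta\Big(\frac18-\delta\sqrt{T/\ell}\Big)\ge T\delta\Big(\frac18-\frac1{20}\Big)=\Omega\big(T^{\frac{1+\alpha}{1+2\alpha}}\big).$$

**The other two terms.** Let $\epsilon>0$. Give each of the $J=\ell^D$ grid cubes $B$ an independent uniform sign $\sigma_B$, and set $\Sigma(x):=\sigma_B\prod_dw(\ell x^d)$ on $B$. Draw $N$ uniformly from $\mathcal N_n$ with $n\ge4$. Let the contexts have Lebesgue density $h$, where

$$h:=1+\epsilon\Sigma\kappa_N,\qquad g:=\delta\Sigma+\eta\rho_N .$$

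*The instances are admissible.* The function $\Sigma$ vanishes on the faces of the cubes, satisfies $|\Sigma|\le1$, and is $10D\ell$-Lipschitz in $\|\cdot\|_\infty$. Hence $\delta\Sigma$ is $\alpha$-Hölder with constant one. So is $\eta\rho_N$. Thus $(1\pm g)/2$ satisfy joint similarity, and $|g|<1$.

Fix $d\in\{1,2\}$ and all coordinates other than $x^d$. On each interval of the $\ell$-grid, $\Sigma$ and $\Sigma^2$ are trigonometric polynomials in $x^d$. Their frequencies are multiples of $\ell$ of size at most $4\ell$, and $\Sigma$ has no constant term. The frequencies of $\kappa_N$ are nonzero multiples of $N$, and those of $\rho_N\kappa_N$ are multiples of $N$.

Since $N$ is a multiple of $\ell$ larger than $4\ell$, each of $\Sigma$, $\Sigma\kappa_N$, $\Sigma^2\kappa_N$ and $\Sigma\rho_N\kappa_N$ integrates to zero in $x^d$. In particular, $h$ is a probability density with uniform marginals, and the contexts are $\epsilon$-independent. The expansion

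$$gh=\eta\rho_N+\delta\Sigma+\epsilon\delta\Sigma^2\kappa_N+\epsilon\eta\Sigma\rho_N\kappa_N \tag{6}$$

then gives (4), and with it marginal similarity.

*The benchmark.* Its accuracy is $\frac12+\frac12\int gh\operatorname{sgn}\rho_N\,dx$. If $F$ is bounded and has period one in each coordinate, and $\phi$ is continuous, then $\int F(Nx)\phi(x)\,dx\to\int F\int\phi$. This follows by splitting the domain into cubes of side $1/N$. By (6), Lemma 6(a) and $\int\Sigma^2=4^{-D}$, the accuracy tends to

$$\tfrac12+\tfrac12\kappa_04^{-D}\epsilon\delta\qquad(n\to\infty).$$

*The learner.* Given the signs, the likelihood of the stream is the average over $N$ of

$$\prod_t\big(1+\epsilon\Sigma(x_t)\kappa_N(x_t)\big)\big(1+y_t\delta\Sigma(x_t)+y_t\eta\rho_N(x_t)\big).$$

By Lemma 6(b) and $\eta\to0$, it tends almost everywhere to $\prod_t(1+y_t\delta\Sigma(x_t))$. By bounded convergence, the law of the stream converges in total variation to the law in Lemma 7. Therefore

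$$\mathcal R(T,\epsilon)\ge T\delta\Big(\tfrac12\kappa_04^{-D}\epsilon-\delta\min\big\{\sqrt{T/\ell^D},\,T/\ell^D\big\}\Big).$$

*The choice of $\ell$.* Let $\ell=\lceil c_0\ell_\epsilon\rceil$, where $\ell_\epsilon\ge1$ is defined as in Section IV-A. Choose $c_0\ge1$ so that $c_0^{-D/2}\le\frac14\kappa_04^{-D}$.

If $\ell_\epsilon=(T/\epsilon^2)^{1/(D+2\alpha)}$, then $\delta\sqrt{T/\ell^D}\le\epsilon c_0^{-D/2}$. Otherwise $\ell_\epsilon=(T/\epsilon)^{1/(D+\alpha)}$, and $\delta T/\ell^D\le\epsilon c_0^{-D}$. In both cases,

$$\mathcal R(T,\epsilon)\ge\tfrac14\kappa_04^{-D}\epsilon T\delta=\Omega(\epsilon T\ell_\epsilon^{-\alpha}).$$

The quantity $\epsilon T\ell_\epsilon^{-\alpha}$ is the larger of the last two terms of (1). Together with the bound for the first term, this completes the proof. ∎
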